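# Transformers with CoT Learn the Optimal Time-Invariant Algorithm, and It Is Not Heavy-Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Cao (2026) showed that a linear transformer with chain of thought (CoT), first taught gradient descent and then trained on the true regression weights, reproduces a time-varying Heavy-Ball method. Their model cannot run past its training length, and their theorem needs a condition number below 4. We study the same task with positional weights that depend only on the distance between steps, so that the model must learn a single update rule. We allow general limiting spectra with any condition number $\kappa$. For all sufficiently long horizons and large dimensions, we prove that gradient flow from the teacher reaches the only critical point below the teacher's loss. As the horizon grows, this point converges to the unique best time-invariant linear first-order method. For isotropic Gaussian data we find that method in closed form. It combines a continuum of momenta, and its cumulative error is asymptotic to $\log^2\kappa/(4\pi^2)$. Every constant-parameter Heavy-Ball method has cumulative error at least $\kappa^{1/4}/2$, and no fixed number of momentum buffers avoids a power of $\kappa$.

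## 1 Introduction

Chain of thought lets a transformer spend many steps on one problem by feeding intermediate results back as input (Wei et al., 2022). In-context linear regression is a standard setting in which to ask what algorithm these steps carry out. Linear attention can implement gradient descent (von Oswald et al., 2023), and J. Huang et al. (2025) proved that a one-layer model learns to do so from a gradient-descent teacher.

Cai and Cao (2026) asked whether training can produce an algorithm that the teacher never showed. They continued training on the true regression weights and proved that the CoT approaches the best time-varying Heavy-Ball method, with a delay of one step. Their theorem covers isotropic Gaussian data with $d/n\le0.1$. Their model has separate weights for every pair of positions, so it learns a table of coefficients that ends at the training length.

We ask: *Which algorithm does training find when the same rule must be used at every step?* Sharing weights removes the freedom to optimize the iterates one at a time, on which their analysis rests. The natural guess is Heavy-Ball with constant parameters (Polyak, 1964). It has the best worst-case rate among time-invariant methods (Ugrinovskii et al., 2023), and optimal schedules converge to it (Scieur and Pedregosa, 2020). We show that training finds a different method.

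Our contributions are the following.

- **Global convergence at every condition number.** For general spectra, including spectra with gaps, the reduced training loss has exactly one critical point below the teacher's loss. Gradient flow converges to it exponentially fast. When the spectrum is an interval, the learned rule generalizes to arbitrarily long CoT.

- **A new algorithm.** The learned rule converges to the unique optimal time-invariant method. For isotropic Gaussian data we give a formula for it and prove that it has infinite memory. Its cumulative error is polylogarithmic in $\kappa$, while that of every time-invariant method of bounded memory is at least polynomial. To our knowledge, this method has not appeared before.

- **A landscape argument from complex analysis.** At a critical point, the generating function of the errors satisfies the mean value property that defines Hele-Shaw flow. A maximum principle then gives uniqueness.

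## 2 Preliminaries

### 2.1 In-Context Weight Prediction with CoT

**In-context weight prediction.** A task consists of random inputs $x_1,\dots,x_n\in\mathbb R^d$, an independent vector $w^\star\sim N(0,I_d)$, and labels $y_i=x_i^\top w^\star$. Put
$$X=n^{-1/2}[x_1,\dots,x_n],\qquad y=n^{-1/2}[y_1,\dots,y_n],\qquad S=XX^\top .$$
Let $\nu_d$ be the expected spectral distribution of $S$.

**Linear self-attention with a query filter.** Starting from $w_0=0$, the input at step $t$ is
$$Z_t=\begin{bmatrix}X&0&\cdots&0\\ y&0&\cdots&0\\ 0&w_0&\cdots&w_t\\ 0&1&\cdots&1\end{bmatrix}.$$
Let $\xi_t$ be its last column. The model outputs
$$w_{t+1}=\Big[\xi_t+VZ_tZ_t^\top W\sum_{j=0}^t k_j\xi_{t-j}\Big]_{d+2:2d+1}.\tag{1}$$
The matrices $V,W$ have blocks of sizes $(d,1,d,1)$. The filter $k=(k_0,\dots,k_{T-1})$ is padded with zeros. It replaces the one-hot positional encodings of Cai and Cao. Causal convolutions on queries are common in practice (So et al., 2021), and $k=(1,0,\dots)$ gives ordinary linear attention.

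Call the weights *reduced* if all blocks vanish except $V_{31}=v_{31}I_d$, $W_{13}=w_{13}I_d$ and $w_{24}$. If $w_{13}\ne0$, put $\theta_j=-v_{31}w_{13}k_j$ and $g=-w_{24}/w_{13}$. Then (1) reads
$$w_{t+1}=w_t-\sum_{j=0}^t\theta_jS(w_{t-j}-gw^\star).\tag{2}$$

**Time-invariant methods.** A *time-invariant method* is (2) with $g=1$ and any real sequence $\theta$. Write $\theta(z)=\sum_j\theta_jz^j$. Gradient descent is $\theta(z)=\eta$, and Heavy-Ball is $\theta(z)=\alpha/(1-\beta z)$. A method *has $m$ buffers* if $\theta(z)$ is rational of degree at most $m$. This covers every fixed linear recursion that stores $m$ momentum vectors.

By (2), $w^\star-w_t=R_t(S)w^\star$ for polynomials $R_t$ with generating function
$$R(z)=\sum_{t\ge0}R_t(\lambda)z^t=\frac{1-g}{1-z}+\frac{g}{1-z+\lambda z\theta(z)}.\tag{3}$$

### 2.2 Two-Stage Training

**Stage 1.** The model imitates gradient descent with step size $\eta_0$. We do not reanalyze this stage. We start from the teacher-matching weights of J. Huang et al. (2025).

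**Stage 2.** We run gradient flow, with time variable $\tau$, on the loss of the model's own trajectory:
$$\mathcal L=\frac1d\sum_{t=0}^T\mathbb E\|w_t-w^\star\|^2 .$$
Up to scaling and an additive constant, this is the loss of Cai and Cao. In *filter training* only $k$ is trained. In *full training* all entries of $V$, $W$ and $k$ are trained.

On reduced weights, $\mathcal L$ equals
$$L^d_T(\theta,g)=\sum_{t=0}^T\int R_t^2\,d\nu_d .$$
For filter training we regard it as a function of $\theta$ alone, with $g=1$.

## 3 Main Result

**Assumption 3.1.** As $d\to\infty$, all moments of $\nu_d$ converge to those of a probability measure $\nu$. Its support $E$ is an infinite compact subset of $(0,\infty)$, and
$$\int|x-\lambda|^{-2}\,d\nu(\lambda)=\infty\qquad\text{for all }x\in E.\tag{4}$$
For full training, the law of $X$ is also invariant under orthogonal maps of $\mathbb R^d$.

Condition (4) holds for positive continuous densities on finitely many intervals that vanish at most linearly at the endpoints. It therefore holds for the Marchenko–Pastur (MP) law of every ratio $r=\lim d/n\in(0,1)$. Write $\lambda_-=\min E$, $\lambda_+=\max E$ and $\kappa=\lambda_+/\lambda_-$.

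**Assumption 3.2.** Stage 2 starts at the reduced weights $v_{31}=-\eta_0$, $w_{13}=1$, $w_{24}=-1$, $k=(1,0,\dots,0)$, where $0<\eta_0<2/\lambda_+$.

Define $L_T$ like $L_T^d$, with $\nu$ in place of $\nu_d$. The *cumulative error* of a time-invariant method is $L_\infty(\theta)=\sum_{t\ge0}\int R_t^2\,d\nu$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, $L_\infty$ has a unique minimizer $\theta^*$ among all real sequences. There are constants $C$, $T_0$ and $\varrho>1$, depending only on $\nu$ and $\eta_0$, such that the following hold for all $T\ge T_0$ and $d\ge d_0(T)$.*

- *(i) The function $L_T^d$ has exactly one critical point whose loss is at most the teacher's. It is the global minimizer of $L^d_T$. In both training regimes gradient flow converges to it, and $\mathcal L(\tau)-\min L_T^d$ decays exponentially.*

- *(ii) Let $w_t^{\rm opt}$ be the iterates of $\theta^*$. The limit of training satisfies*
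$$\frac1d\sum_{t=0}^T\mathbb E\|w_t-w_t^{\rm opt}\|^2\le\begin{cases}C\varrho^{-T}&\text{for filter training,}\\ C/T&\text{for full training.}\end{cases}$$

- *(iii) Suppose $E$ is an interval. There is an open interval $I\supset E$, independent of $T$ and $d$, such that the limit of filter training satisfies*
$$\|w_t-w^\star\|\le C\varrho^{-t}\|w^\star\|\qquad\text{for all }t\ge0$$
*on every task with $\operatorname{spec}S\subset I$. For full training, the bound $C(\varrho^{-t}+1/T)\|w^\star\|$ holds after cutting the filter to a length that depends only on $\nu$.*

The next result compares the learned method with Heavy-Ball for every spectrum.

**Theorem 3.4.** *Under Assumption 3.1, with an absolute constant $C$,*
$$L_\infty(\theta^*)\le C\log(e\kappa)\int\sqrt{\lambda_+/\lambda}\,d\nu .$$
*Every Heavy-Ball method has $L_\infty\ge\frac12\big(\int\lambda_+/\lambda\,d\nu\big)^{1/2}$, and gradient descent has $L_\infty\ge\frac14\int\lambda_+/\lambda\,d\nu$.*

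Thus training moves the square root inside the integral, at the cost of one logarithm.

For the data of Cai and Cao we can identify $\theta^*$ exactly. Fix $r\in(0,1)$ and let $\omega$ be uniform on $(0,\pi/2)$. Define
$$\beta_\omega=\exp\Big(-2\operatorname{arcsinh}\frac{s}{2\sin\omega}\Big),\qquad \Gamma(z)=\exp\mathbb E_\omega\log(1-\beta_\omega z),$$
where $s>0$ is the unique number with $\mathbb E_\omega\log\beta_\omega=\log r$.

**Theorem 3.5.** *If $\nu$ is the MP law of ratio $r$, then*
$$\theta^*(z)=\frac{\big(\Gamma(z)-(1-z)\big)\big(\Gamma(z)-r(1-z)\big)}{(1-r)^2\,z\,\Gamma(z)}.\tag{5}$$
*This function is not rational for any $r$. Moreover:*

- *$L_\infty(\theta^*)\sim\log^2\kappa/(4\pi^2)$ as $r\to1$.*
- *Every method with $m$ buffers has $L_\infty\ge c_m\kappa^{1/(16m+24)}$, where $c_m>0$ depends only on $m$.*
- *Theorem 3.3 holds with $\log\varrho=\operatorname{arcsinh}(s/2)$, which is asymptotic to $2\pi/(\sqrt\kappa\log\kappa)$.*

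Putting $\Gamma(z)=1-rz$ in (5) gives Polyak's method, $\theta(z)=1/(1-rz)$. The learned method replaces its single momentum $r$ by a continuum of momenta with the same geometric mean. It gives up a logarithmic factor in the asymptotic rate and gains a polynomial factor in cumulative error.

| Method | Cumulative error under the MP law |
|---|---|
| Gradient descent, any step size | $\ge\kappa^{1/2}/4$ |
| Heavy-Ball, any constant parameters | $\ge\kappa^{1/4}/2$ |
| Learned method $\theta^*$ | $\sim\log^2\kappa/(4\pi^2)$ |
| Best time-varying Heavy-Ball | $\sim\frac12\log\kappa$ |

The first two rows use $\int\lambda_+/\lambda\,d\nu=\sqrt\kappa$. The last row sums the optimal errors $r^t/(1+r+\dots+r^t)$ given by Cai and Cao. So a rule that never sees the step index comes within one logarithm of the best schedule.

## 4 Proof sketch

This section states the lemmas behind Theorem 3.3. Complete proofs are in Appendices B–E. Rescaling $\lambda$ and $\theta$ inversely, we assume $\lambda_+=1$.

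**Notation.** The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ now refer to the complex space $\mathcal H=L^2(\nu)$, with the inner product linear in its first argument. We write $\mathbb D$ for the unit disc and $\int_{\mathbb T}$ for the average over the unit circle. The subscript $2$ denotes the Hardy space norm or inner product, obtained by summing over Taylor coefficients. The norm $\|\cdot\|_\infty$ is the supremum over $\overline{\mathbb D}$. The class $\mathcal A$ consists of continuous functions on $\overline{\mathbb D}$ that are holomorphic inside and have real coefficients. Finally, $P_T$ truncates at degree $T$, and $\equiv$ is equality modulo $z^{T+1}$.

Fix a level $\Lambda$ and put $K_T=\{L_T\le\Lambda\}$.

**Lemma 4.1.** *The weights stay reduced during training. For large $T$, the set $K_T$ is compact. On it, $|g|$, $1/|g|$ and each $|\theta_j|$ are bounded independently of $T$.*

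We next view a method as a curve in $\mathcal H$. Define
$$a(z)=\frac{1-z}{1-z+z\theta(z)},\qquad f(a)=\frac{a}{a+(1-a)\lambda}.$$
Then (3) becomes
$$(1-z)R=1-g+gf(a).\tag{6}$$
The map $(\theta_0,\dots,\theta_{T-1})\mapsto(a_1,\dots,a_T)$ is a diffeomorphism of $\mathbb R^T$, with inverse $\theta=(1-z)(1-a)/(za)$. The function $f$ is holomorphic, with values in $C(E)$, on
$$\mathcal U=\{a\in\mathbb C:\ a+(1-a)\lambda\ne0\text{ for all }\lambda\in E\}.$$

Put $R^T=P_TR$ and $F^T=(1-z)R^T$. For an $\mathcal H$-valued $F$ holomorphic near $\overline{\mathbb D}$, the *local Dirichlet integral* is
$$D_F(\zeta)=\int_{\mathbb T}\frac{\|F(z)-F(\zeta)\|^2}{|z-\zeta|^2}.$$
It is the squared Hardy norm of a difference quotient that is holomorphic in $\zeta$. Hence it is smooth and subharmonic near $\overline{\mathbb D}$. The loss is $L_T=D_{F^T}(1)$.

**Lemma 4.2.** *If $\nabla_\theta L_T=0$, then $D_{F^T}=L_T$ everywhere on $\mathbb T$. Moreover, $\|F^T(\zeta)-F^T(\zeta')\|\le3\sqrt{L_T|\zeta-\zeta'|}$ on $\overline{\mathbb D}$.*

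This lets us pass to the limit without assuming that critical points are stable algorithms. Call $a\in\mathcal A$ a *stationary disc* if $a(\overline{\mathbb D})\subset\mathcal U$, $a(0)=1$, $a(1)=0$, and
$$M(z)=z\langle f'(a(z)),f(a(z))\rangle\qquad(z\in\mathbb T)\tag{7}$$
extends to a function in $\mathcal A$.

**Lemma 4.3.** *Let $(a^T,g_T)\in K_T$ satisfy $\nabla_\theta L_T=0$ along a sequence $T\to\infty$. Along a subsequence, $g_T\to1$ and $F^T\to f(a)$ uniformly, for some stationary disc $a$. There are also $\hat a^T\in\mathcal A$ with $\hat a^T\equiv a^T$ and $\hat a^T\to a$ uniformly.*

The main step is uniqueness of the limit.

**Lemma 4.4.** *There is exactly one stationary disc $a^*$. It extends holomorphically across $\mathbb T$, and its derivative has no zero in $\overline{\mathbb D}$. If $E$ is an interval, the only zero of $a^*$ in $\overline{\mathbb D}$ is $1$.*

Write $F^*=f(a^*)$ and $R^*=F^*/(1-z)$. The last lemma returns us to finite horizons.

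**Lemma 4.5.** *There are $\epsilon,\mu>0$ such that the following holds for large $T$. For $i=0,1$, let $a^{(i)}\in\mathcal A$ and $g_i\in\mathbb R$ satisfy $a^{(i)}(0)=1$, $\|a^{(i)}-a^*\|_\infty\le\epsilon$ and $|g_i-1|\le\epsilon$. Suppose that the point $i=0$ lies in $K_T$ and has $\|F^T-F^*\|_\infty\le\epsilon$. Put*
$$v=P_T\frac{a^{(1)}-a^{(0)}}{1-z},\qquad\gamma=g_1-g_0,\qquad N^2=\|v\|_2^2+T\gamma^2 .$$
*Let $\ell(\sigma)$, $0\le\sigma\le1$, be $L_T$ along the segment between the two points. Then $\ell'(1)-\ell'(0)\ge\mu N^2$. The polynomials $R^T$ at the two points differ by at most $CN$ in $\|\cdot\|_2$.*

By Lemmas 4.3 and 4.4, all critical points in $K_T$ are eventually close to $a^*$. Lemma 4.5 then forces them to coincide.

## 5 Conclusion

With one update rule shared across steps, training on the true weights finds the optimal time-invariant method at every condition number. Already for isotropic Gaussian data, that method lies outside every finite-memory momentum family.

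The thresholds $T_0$ and $d_0(T)$ come from compactness, and we do not bound them or the training time polynomially in $\kappa$. For full training, optimality is among reduced weights. The analysis also uses linear attention, population gradients and an exact Stage 1 endpoint. Quantitative thresholds and stochastic training remain open.

## Appendix A. Related Works

**Algorithms learned by transformers.** The closest work is Cai and Cao (2026), whose task and Stage 2 objective we use. W. Huang et al. (2026) obtain the Chebyshev rate for general spectra in a related attention model. They use separate parameters for each round and train the rounds one at a time. Takanami and Pehlevan (2026) analyze CoT with a shared update that has no memory.

**Optimal methods for quadratics.** Pedregosa and Scieur (2020) derive average-case optimal time-varying methods from orthogonal polynomials. Yarotsky and Velikanov (2024) study methods with finite memory. Yarotsky (2025) represents time-invariant methods by contours in the complex plane and constructs infinite-memory methods that accelerate on power-law spectra. Our coordinate $a$ is a variant of his representation, and the comparison method in Theorem 3.4 is one of his corner type. Here we determine the optimum of the cumulative error and prove that training finds it.

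**Policy optimization for random systems.** Minimizing $L_\infty$ is a control problem with a random gain $\lambda$. Fujinami et al. (2026) prove global convergence of policy gradient for history-dependent controllers when the random systems are sufficiently close together. Our systems are more special, but the range of gains is arbitrary.

**Hele-Shaw flow.** Constancy of $D_F$ on $\mathbb T$ says that the measure $\|F'\|^2\,dA$ has the mean value property for harmonic functions. Hedenmalm and Shimorin (2002) studied such discs as Hele-Shaw domains on negatively curved surfaces, and the potential in Appendix C comes from that theory. Ross and Witt Nyström (2015) connected Hele-Shaw flow with holomorphic discs. The term "stationary disc" and the reflection argument follow Lempert (1981). For local Dirichlet integrals, see Richter and Sundberg (1991). We prove the facts that we need from these areas.

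## Appendix B. Limits of critical points

### B.1 Proof of Lemma 4.1

**Invariance.** Only full training needs an argument. Only block row 3 of $V$ and block columns 3 and 4 of $W$ affect (1), so the other blocks stay zero. The loss is invariant under two families of parameter isometries that fix the initialization. Gradient flow preserves their fixed sets.

The first is $(V,W)\mapsto(VO,OW)$ with $O=\operatorname{diag}(I_d,1,-I_d,-1)$, since $OZ_tZ_t^\top O=Z_tZ_t^\top$. It leaves only the blocks $V_{31},V_{32},W_{13},W_{14},W_{23},w_{24}$. The second is conjugation by $\operatorname{diag}(U,1,U,1)$ with $U$ orthogonal. It forces $V_{32},W_{14},W_{23}$ to vanish and $V_{31},W_{13}$ to be scalar.

**Compactness.** Let $e_1=\min_c\|1-c\lambda\|^2>0$ and fix $T_1>\Lambda\max(2,1/e_1)$. Put $h=z\theta/(1-z)$ and $p_m=gh^m$. By (3),
$$(1-z)R=1+\sum_{m\ge1}(-\lambda)^mp_m .$$
The monomials are linearly independent in $\mathcal H$. So for $t\le T$, the coefficient of $z^t$ in each $p_m$ is bounded on $K_T$ by a constant depending only on $t$, $\Lambda$ and $\nu$.

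Work modulo $z^{T_1+1}$, and take a sequence in $K_{T_1}$ along which all $p_m$ converge.

- If $g\to0$, then $p_m^2=gp_{2m}\to0$. The limits of the $p_m$ have no terms of degree at most $T_1/2$. Thus $R_t\to1$ for $t\le T_1/2$, and the limiting loss is at least $T_1/2$.
- If $|g|\to\infty$, then $p_{m+1}=p_1p_m/g\to0$. Each $R_t$ tends to a polynomial $1-c_t\lambda$, and the limiting loss is at least $T_1e_1$.

Both contradict the choice of $T_1$. Since $L_{T_1}\le L_T$, both $|g|$ and $1/|g|$ are bounded on $K_T$ for all $T\ge T_1$. Then $h=p_1/g$ bounds each $\theta_j$. ∎

### B.2 Proof of Lemma 4.2

For $F=\sum_tF_tz^t$ and $\zeta\in\mathbb T$, expanding the difference quotient gives
$$D_F(\zeta)=\sum_{t,t'}\min(t,t')\langle F_t,F_{t'}\rangle\zeta^{t-t'}.$$
Therefore
$$\int_{\mathbb T}z^jD_F=\sum_tt\langle F_t,F_{t+j}\rangle=\int_{\mathbb T}z^j\langle zF',F\rangle\qquad(j\ge0).\tag{8}$$

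Vary $a$ in the direction $(1-z)v$, where $v$ is any real power series with $v(0)=0$. By (6), stationarity gives
$$\big\langle P_T[gf'(a)v],R^T\big\rangle_2=0.\tag{9}$$
Choose $v=(1-z)z^ja'$ with $j\ge1$. Then $gf'(a)v\equiv(1-z)z^j(F^T)'$. On $\mathbb T$ we have
$$1-z=-z\,\overline{(1-z)}.\tag{10}$$
So (9) becomes $\int_{\mathbb T}z^j\langle z(F^T)',F^T\rangle=0$. By (8), the real function $D_{F^T}$ is constant on $\mathbb T$. Its value at $1$ is $L_T$.

By subharmonicity, $D_{F^T}\le L_T$ on $\overline{\mathbb D}$. The pointwise bound for Hardy functions gives
$$\|F^T(z)-F^T(\zeta)\|\le\sqrt{L_T}\,\frac{|z-\zeta|}{\sqrt{1-|z|^2}}.$$
Put $\delta=|\zeta-\zeta'|/2$ and $z=(1-\delta)\zeta$. Applying this bound to $\zeta$ and to $\zeta'$ gives $\|F^T(\zeta)-F^T(\zeta')\|\le4\sqrt{L_T\delta}$. ∎

### B.3 Proof of Lemma 4.3

**Lemma B.1.** *Let $a$ be a real formal series with $a(0)=1$. If the formal series $G=f(a)$ converges in $\mathcal H$ on $\mathbb D$, then $a$ is a holomorphic map $\mathbb D\to\mathcal U$ and $G=f\circ a$. If $G$ is continuous on $\overline{\mathbb D}$, then $a\in\mathcal A$ and $a(\overline{\mathbb D})\subset\mathcal U$.*

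*Proof.* Write $f(a)=\psi/(\psi-\lambda)$ with $\psi=a/(a-1)$. If a sequence leaves every compact subset of $\mathcal U$, then along a subsequence $\psi$ tends to a point of $E$. By (4) and Fatou's lemma, $\|f\|\to\infty$ there. So the sublevel sets of $\|f\|$ are compact in $\mathcal U$.

Formally,
$$a\,(1-G+\lambda G)=\lambda G.\tag{11}$$
Integrating against $\nu$ shows that $a$ is meromorphic in $\mathbb D$ and holomorphic near $0$. By (11), $G(z)=f(a(z))$ wherever $a(z)\in\mathcal U$. The set of such $z$ is open and contains $0$. It is closed in $\mathbb D$ by compactness of the sublevel sets, so it is all of $\mathbb D$. The last claim follows because $f$ is injective, hence a homeomorphism on each sublevel set. ∎

By Lemma 4.1, pass to a subsequence along which $g_T\to g\ne0$ and $a^T\to a$ coefficientwise. Then $F^T$ converges coefficientwise to $F=1-g+gf(a)$. By Lemma 4.2 the $F^T$ are bounded and equicontinuous, so the convergence is uniform on $\overline{\mathbb D}$. Lemma B.1 gives $a\in\mathcal A$ with values in $\mathcal U$.

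Since $F(1)=0$, the function $f(a(1))=1-1/g$ is constant in $\lambda$. This forces $a(1)\in\{0,1\}$. The value $1$ would give $1/g=0$. Hence $a(1)=0$ and $g=1$.

Let $G^T=(F^T-1+g_T)/g_T$ and $\phi=(a+(1-a)\lambda)/\lambda$. Define
$$\hat a^T=\frac{\int\phi\,\lambda G^T\,d\nu}{\int\phi\,(1-G^T+\lambda G^T)\,d\nu}.$$
As $G^T\to f(a)$ uniformly, the numerator tends uniformly to $a$ and the denominator to $1$. So $\hat a^T\in\mathcal A$ for large $T$, and $\hat a^T\to a$. Since $G^T\equiv f(a^T)$, identity (11) gives $\hat a^T\equiv a^T$.

Finally take $v=(1-z)z^j$ in (9). By (10),
$$\int_{\mathbb T}z^{j+1}\langle f'(\hat a^T),F^T\rangle=0\qquad(j\ge1).$$
In the limit, all negative Fourier coefficients of $M$ vanish. ∎

## Appendix C. Proof of Lemma 4.4

For existence, apply Lemma 4.3 to minimizers of $L_T(\cdot,1)$, with $\Lambda$ equal to the teacher's cumulative error. Now let $a$ be any stationary disc and put $F=f(a)$.

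**(i) Analytic continuation.** The function $\Xi(p,q)=\int f'(p)f(q)\,d\nu$ is holomorphic on $\mathcal U^2$, and $\partial_q\Xi(p,\bar p)=\|f'(p)\|^2>0$. On $\mathbb T$ we have $M/z=\Xi(a,\bar a)$. By the implicit function theorem, on a short arc around any point of $\mathbb T$ we can write $\bar a=\Psi(a,M/z)$ with $\Psi$ holomorphic.

The function $b=\Psi(a,M/z)$ is holomorphic just inside the arc and continuous up to it. So $\overline{b(1/\bar z)}$ is holomorphic just outside and equals $a$ on the arc. By Morera's theorem, $a$ continues across $\mathbb T$. So does $M$, by (7).

**(ii) The derivative does not vanish.** On $\mathbb T$ we have $\langle zF',F\rangle=a'M$, which is holomorphic. By (8), $D_F$ equals the constant $c=a'(0)M(0)$ on $\mathbb T$. Here $c>0$, and $D_F\le c$ on $\overline{\mathbb D}$.

Fix $\zeta\in\mathbb D$ and put
$$p(z)=\|F(z)-F(\zeta)\|^2,\qquad Q(z)=a'(z)\big(M(z)-z\langle f'(a(z)),F(\zeta)\rangle\big).$$
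Then $Q$ is holomorphic, $Q(0)=c$, and $Q=\langle zF',F-F(\zeta)\rangle$ on $\mathbb T$. The angular derivative of $p$ is therefore $i(Q-\bar Q)$. Comparing Fourier coefficients,
$$|Q(\zeta)-c|=\Big|\sum_{j\ge1}j\hat p(j)\zeta^j\Big|=\Big|\int_{\mathbb T}p(z)\frac{\zeta\bar z}{(1-\zeta\bar z)^2}\Big|\le|\zeta|D_F(\zeta)\le c|\zeta| .$$
Thus
$$|a'(\zeta)|\cdot\big|M(\zeta)-\zeta\langle f'(a(\zeta)),F(\zeta)\rangle\big|\ge c(1-|\zeta|).$$
The second factor is Lipschitz and vanishes on $\mathbb T$, so it is at most $C(1-|\zeta|)$. Hence $|a'|\ge c/C$ on $\overline{\mathbb D}$. In particular, $a$ is strictly decreasing on $[-1,1]$.

**(iii) A potential.** For any $G$ holomorphic near $\overline{\mathbb D}$, the Poisson formula gives
$$(1-|z|^2)D_G(z)=\mathcal P[\|G\|^2](z)-\|G(z)\|^2,\tag{12}$$
where $\mathcal P$ denotes harmonic extension from $\mathbb T$. Define
$$u(z)=-c\log|z|^2-(1-|z|^2)D_F(z).$$
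Since $D_F\le c$, we have $u>0$ in $\mathbb D$. Since $D_F=c$ on $\mathbb T$, both $u$ and $\nabla u$ vanish there.

**(iv) Uniqueness.** Let $\tilde a$ be another stationary disc, with $\tilde F=f(\tilde a)$ and constant $\tilde c$. By symmetry assume $\tilde c\le c$. Near $0$, define $\varphi=a^{-1}\circ\tilde a$. It has real coefficients, $\varphi(0)=0$ and $\varphi'(0)>0$. Let $\sigma\le1$ be the largest radius for which $\varphi$ continues to a map $\sigma\mathbb D\to\mathbb D$.

The derivative $\varphi'=\tilde a'/(a'\circ\varphi)$ is bounded, so $\varphi$ is continuous on $\sigma\overline{\mathbb D}$. Local inverses of $a$ continue it holomorphically past the boundary. We claim that $|\varphi|=1$ somewhere on $\sigma\mathbb T$. If $\sigma<1$, this follows from maximality. If $\sigma=1$, then $\varphi(1)$ is a zero of $a$ in $[-1,1]$, so $\varphi(1)=1$.

Put $\chi(z)=\varphi(\sigma z)$ and $G(z)=F(\chi(z))=\tilde F(\sigma z)$. Choose $\zeta\in\mathbb T$ with $|\chi(\zeta)|=1$. By the Poisson formula, $G$ is an average of rotations of $\tilde F$. Since $D_G(\zeta)$ is convex in $G$, we get $D_G(\zeta)\le\tilde c$. Consider
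$$U(z)=u(\chi(z))+c\log|z|^2+(1-|z|^2)D_G(z).$$
By (12), the terms $\|G\|^2$ cancel, leaving
$$U=-c\log|\chi(z)/z|^2+\text{a harmonic function}.$$
So $U$ is superharmonic. On $\mathbb T$ it equals $u\circ\chi\ge0$, and $U(\zeta)=0$. Its outward derivative at $\zeta$ is $2c-2D_G(\zeta)\ge0$. By the minimum principle and Hopf's lemma, $U$ vanishes identically.

It follows that $\chi(z)/z$ has no zeros in $\mathbb D$ and has modulus one on $\mathbb T$. As $\chi'(0)>0$, we get $\chi(z)=z$. So $\tilde a(\sigma z)=a(z)$. Then $\tilde a(\sigma)=0$, which forces $\sigma=1$ and $\tilde a=a$.

**(v) No other zeros.** Let $E$ be an interval. Since $a(1)=M(1)=0$, the function $A=-aM/(1-z)^2$ is holomorphic near $\overline{\mathbb D}$. On $\mathbb T$,
$$A(z)=\int\Big|\frac{f(a(z))}{1-z}\Big|^2\frac{\lambda}{\lambda+(1-\lambda)a(z)}\,d\nu(\lambda).$$
If $a(z)$ is not real, then neither is $A(z)$. If $a(z)$ is real, the denominator has no zero on $E$ and equals $1$ at $\lambda=1$, so $A(z)\ge0$. Thus $A(\mathbb T)$ avoids $(-\infty,0)$. By the argument principle, so does $A(\mathbb D)$.

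The open mapping theorem now excludes zeros of $a$ in $\mathbb D$. At a zero $\zeta\in\mathbb T\setminus\{1\}$, the displayed formula would give $A(z)\sim C|z-\zeta|^2$ along $\mathbb T$, with $C>0$. Then $A(z)=-C(1-z/\zeta)^2(1+O(z-\zeta))$, which takes negative values in $\mathbb D$. This is impossible. ∎

## Appendix D. Proof of Stage 2 convergence

### D.1 Proof of Lemma 4.5

Let $a_\sigma,g_\sigma$ be the points of the segment and $\mathsf R_\sigma$ the corresponding polynomial $R^T$. Differentiating (6) in $\sigma$ gives
$$\dot{\mathsf R}_\sigma=P_T\Big[g_\sigma f'(a_\sigma)v+\gamma\frac{f(a_\sigma)-1}{1-z}\Big],\qquad\ddot{\mathsf R}_\sigma=P_T\big[g_\sigma f''(a_\sigma)(1-z)v^2+2\gamma f'(a_\sigma)v\big].$$
Write $a=a^*$ and define
$$J=P_T\Big[f'(a)v+\gamma\frac{F^*-1}{1-z}\Big],\qquad H(v)=\int_{\mathbb T}zv^2\langle f''(a),F^*\rangle .$$
Under $P_T$ we may replace $1/(1-z)$ by $1+\dots+z^T$. Hence $\|J\|_2\le CN$ and $\|\dot{\mathsf R}_\sigma-J\|_2\le C\epsilon N$. This proves the last claim of the lemma.

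By (10) and the hypotheses on the point $i=0$,
$$\langle\ddot{\mathsf R}_\sigma,\mathsf R_0\rangle_2=-H(v)+O\big(\epsilon\|v\|_2^2+|\gamma|\|v\|_2\big).$$
Therefore
$$\frac{\ell'(1)-\ell'(0)}2=\int_0^1\big(\langle\dot{\mathsf R}_1,\dot{\mathsf R}_\sigma\rangle_2+\langle\ddot{\mathsf R}_\sigma,\mathsf R_0\rangle_2\big)\,d\sigma=\|J\|_2^2-H(v)+O\big((\epsilon+T^{-1/2})N^2\big).$$
It suffices to prove $\|J\|_2^2-H(v)\ge\mu N^2$ for large $T$, with $\mu>0$ independent of $\epsilon$.

**(i) A lower bound on $J$.** Multiplying $J$ by the bounded holomorphic function $1/f'(a)$ and truncating gives
$$\Big\|v-\gamma P_T\frac{(1-a)a+(1-a)^2\lambda}{1-z}\Big\|_2\le C\|J\|_2 .$$
Since $1$ and $\lambda$ are independent in $\mathcal H$, the part multiplying $\lambda$ is itself at most $C\|J\|_2$. The coefficients of $(1-a)^2/(1-z)$ tend to $1$. So $\sqrt T|\gamma|\le C\|J\|_2$, and then $N\le C\|J\|_2$.

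**(ii) A formula for $H$.** Differentiating (7) along the circle gives
$$za'\langle f''(a),F^*\rangle=\overline{za'}\,\|f'(a)\|^2+M'-M/z .$$
Multiply by $v^2/a'$ and integrate. The term $v^2(M'-M/z)/a'$ is holomorphic and vanishes at $0$. So for every $v\in H^2$ with $v(0)=0$,
$$H(v)=\int_{\mathbb T}z\alpha^2\|(F^*)'\|^2,\qquad\alpha=\frac v{za'}\in H^2.\tag{13}$$

**(iii) Coercivity.** If the claim fails, there is a sequence with $T\to\infty$, $N=1$ and $\limsup(\|J\|_2^2-H(v))\le0$. Pass to a subsequence along which $v\to v_\infty$ weakly in $H^2$. The form $H$ is weakly continuous on bounded sets, because its symbol is a uniform limit of trigonometric polynomials. By (i), $H(v_\infty)>0$.

Also $\gamma\to0$, so $J\to f'(a)v_\infty$ coefficientwise. Hence
$$H(v_\infty)\ge\|f'(a)v_\infty\|_2^2=\int_{\mathbb T}|\alpha_\infty|^2\|(F^*)'\|^2 .$$
By (13), $z\alpha_\infty^2\ge0$ almost everywhere on $\mathbb T$. This function has mean zero, so $v_\infty=0$. That contradicts $H(v_\infty)>0$. ∎

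### D.2 Proof of Theorem 3.3

Let $\theta^*=(1-z)(1-a^*)/(za^*)$ and $L^*=L_\infty(\theta^*)=\|R^*\|_2^2$. Call $\varrho>1$ *admissible* if $a^*$ maps a neighborhood of $\varrho\overline{\mathbb D}$ holomorphically into $\mathcal U$. When $E$ is an interval, also require that $a^*$ vanish there only at $1$. Admissible radii exist by Lemma 4.4 and form an open set. Fix admissible $\varrho<\varrho_1<\varrho_2$, and take $\Lambda=2L_\infty(\eta_0)+2$.

**The landscape of $L_T$.** By Lemmas 4.3 and 4.4, for large $T$ every critical point in $K_T$ has a representative $\hat a$ satisfying the hypotheses of Lemma 4.5 with $\epsilon/2$. For two critical points the lemma gives $N=0$. So $K_T$ contains exactly one, which is the global minimizer. Letting the second point in the lemma tend to the first shows that the Hessian there is positive definite.

**Distance to $\theta^*$.** Apply Lemma 4.5 to the minimizer and the point $(a^*,1)$. Then $\ell'(0)=0$ and $\ell'(1)=2\langle J,P_TR^*\rangle_2$. By (7) and $M(1)=0$,
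$$\langle f'(a^*)v,R^*\rangle_2=\int_{\mathbb T}\frac{vM}{z-1}=0 .$$
Since $\|R_t^*\|\le C\varrho_2^{-t}$, we get $\mu N^2\le C(\varrho_2^{-T}\|v\|_2+|\gamma|)$. Thus
$$N\le C\varrho_2^{-T}\ \text{ for filter training},\qquad N\le CT^{-1/2}\ \text{ for full training}.\tag{14}$$
Moreover $\|R^T-P_TR^*\|_2\le CN$. This proves (ii) with $\nu$ in place of $\nu_d$. For full training, (14) also gives $|g-1|\le C/T$.

**Optimality of $\theta^*$.** Fix $g=1$. By (14), $\min L_T=L^*-O(\varrho^{-T})$. Every sequence $\theta$ has $L_\infty(\theta)\ge\min L_T$ for all $T$, so $\theta^*$ is a minimizer.

Let $\tilde\theta$ be any minimizer. Use coordinates $a\equiv\hat a+(1-z)v$ around the minimizer of $L_T$, and put $\delta_T=\epsilon/(4\sqrt T)$. Lemma 4.5 applies throughout the ball $\|v\|_2\le\delta_T$. Integrating it along rays shows that, on the boundary of the ball,
$$L_T\ge\min L_T+\mu\delta_T^2/2>L^*$$
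for large $T$. Gradient flow from $\tilde\theta$ has loss at most $L^*$ and converges to the center, so $\tilde\theta$ lies inside the ball. Letting $T\to\infty$ gives $\tilde\theta=\theta^*$.

**Finite dimension.** Fix $T$. The moment matrices of $\nu_d$ up to degree $T$ converge to a positive definite matrix. So for large $d$, the set where $L_T^d$ is at most the teacher's loss lies in $K_T$. Also $L^d_T\to L_T$ in $C^2$ on compact sets. All critical points of $L_T^d$ in $K_T$ therefore lie in a small ball on which its Hessian is positive definite. Hence there is exactly one. It is the global minimizer, and it converges to that of $L_T$ as $d\to\infty$. This proves (ii) for the minimizer.

Compactness and nondegeneracy also give a constant $c>0$ with
$$\|\nabla L_T^d\|^2\ge c\,(L_T^d-\min L_T^d)\tag{15}$$
below the teacher's loss.

**Gradient flow.** For filter training $\theta=\eta_0k$, so (15) gives (i).

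For full training, $w_{13}$ cannot vanish. Otherwise every $w_t$ is a fixed multiple of $Sw^\star$, and the loss is at least $Te_1/2>\Lambda$ for large $T$ and $d$. So $(\theta,g)$ stays in $K_T$, where $\|\theta\|$ is bounded away from zero.

The loss is unchanged by rescalings of $V,W,k$ with product one. The flow therefore conserves $\|V\|_F^2-\|k\|^2$ and $\|W\|_F^2-\|k\|^2$. The product
$$\|V\|_F^2\|W\|_F^2\|k\|^2=d(d+g^2)\|\theta\|^2$$
is bounded above and away from zero. Hence so are all three norms, and so are $|v_{31}|$ and $|w_{13}|$. Finally,
$$\nabla_k\mathcal L=-v_{31}w_{13}\nabla_\theta L_T^d,\qquad\partial_{w_{24}}\mathcal L=-w_{13}^{-1}\partial_gL_T^d .$$
So (15) gives exponential convergence here too.

**Length generalization.** Let $E$ be an interval. The function $q=a^*/(1-z)$ has no zero in $\varrho_2\overline{\mathbb D}$. For $\lambda\in E$, neither does
$$1-z+\lambda z\theta^*=\big(a^*+(1-a^*)\lambda\big)/q .$$
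Hence $|1-z+\lambda z\theta|\ge c$ on $\varrho\overline{\mathbb D}$ whenever $\lambda$ lies in a small neighborhood $I$ of $E$ and $\theta$ is uniformly close to $\theta^*$ on that disc. For such $\theta$, (3) and Cauchy's estimate give
$$|R_t(\lambda)|\le C\varrho^{-t}+|g-1|\qquad(t\ge0).$$

For filter training, the minimizer of $L_T$ is the Taylor polynomial of degree $T-1$ of $\big((q-v)^{-1}-1+z\big)/z$, with $v$ as in (14). By (14), $v\to0$ uniformly on $\varrho_1\overline{\mathbb D}$. So the minimizer tends to $\theta^*$ uniformly on $\varrho\overline{\mathbb D}$.

For full training, fix a Taylor polynomial of $\theta^*$ that is close enough to $\theta^*$. The corresponding coefficients of the minimizer converge to its coefficients. In both cases the bounds persist for $d\ge d_0(T)$, which proves (iii). ∎

## Appendix E. Comparison with the Heavy-Ball method

### E.1 Proof of Theorem 3.4

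**Upper bound.** Take $\lambda_+=1$, $\delta=1/\log(e\kappa)$, $q=2-\delta$ and $\theta(z)=(1-z)^{1-q}$. Then
$$R=\frac{(1-z)^{q-1}}{z(\lambda-\psi)},\qquad\psi=-\frac{(1-z)^q}z .$$
For $z=e^{i\omega}$ with $0\le\omega\le2\pi$, put $x=|1-z|$. Then $\psi=x^qe^{i\delta(\pi-\omega)/2}$. This curve winds once clockwise around $(0,1]$, so $z(\lambda-\psi)$ has no zero in $\overline{\mathbb D}$. By Parseval's identity,
$$\sum_tR_t(\lambda)^2=\frac1\pi\int_0^\pi\frac{x^{2q-2}}{|\psi-\lambda|^2}\,d\omega .$$
The range $\omega\ge\pi/2$ contributes $O(1)$. For $\omega\le\pi/2$ we have $|\psi-\lambda|^2\ge(x^q-\lambda)^2+\delta^2\lambda x^q/4$. Substituting $x^q=\lambda u$ bounds that part by
$$C\lambda^{-1/q}\int_0^\infty\frac{u^{1-1/q}\,du}{(u-1)^2+\delta^2u/4}\le\frac{C'}\delta\lambda^{-1/q}.$$
On $E$ we have $\lambda^{-1/q}\le\sqrt e\,\lambda^{-1/2}$. Integrating proves the bound.

**Lower bounds.** For Heavy-Ball,
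$$R=\frac{1-\beta z}{(1-z)(1-\beta z)+\alpha\lambda z}.$$
Finite loss requires the denominator to have no zero in $\overline{\mathbb D}$ for $\nu$-almost every $\lambda$. This means $|\beta|<1$ and $0<\alpha\lambda<2+2\beta$. So $\alpha\lambda_+\le2+2\beta$, and a residue computation gives
$$\sum_tR_t(\lambda)^2=\frac{1-\beta}{2\alpha\lambda}+\frac{(1+\beta)^2}{2(1-\beta)(2+2\beta-\alpha\lambda)}\ge\frac{1-\beta}{4(1+\beta)}\cdot\frac{\lambda_+}\lambda+\frac{1+\beta}{4(1-\beta)} .$$
Integrate and apply the AM–GM inequality. For gradient descent set $\beta=0$. ∎

### E.2 Proof of Theorem 3.5

Put $\rho=\sqrt r$. We use the usual scale $\lambda_\pm=(1\pm\rho)^2$. With $h=z\theta/(1-z)$, we then have $(1-z)R=1/(1+h\lambda)$ and $a=1/(1+h\lambda_+)$.

**(i) A conformal coordinate.** The Koebe map $a=(1-\rho)^2b/(\rho(1-b)^2)$ sends $b\in\mathbb D$ conformally onto $\mathcal U$. In this coordinate,
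$$h=\frac{\rho(b+1/b)-1-r}{(1-r)^2}.\tag{16}$$
The monic orthogonal polynomials of the MP law satisfy $\pi_0=1$, $\pi_1=\lambda-1$, $\pi_{t+1}=(\lambda-1-r)\pi_t-r\pi_{t-1}$ and $\|\pi_t\|^2=r^t$ (Kusalik et al., 2007).

Put $u=(\rho-b)/(\rho-rb)$. Then $|u|<1/\rho$ and $h=u/((1-u)(1-ru))$. The recurrence gives $1/(1+h\lambda)=(1-u)\sum_t(-u)^t\pi_t$. Therefore
$$\Big\|\frac1{1+h\lambda}\Big\|^2=\frac{|1-u|^2}{1-r|u|^2}=\frac{1-r}r\cdot\frac{|b|^2}{1-|b|^2}.$$
By Lemma B.1, a method with finite loss defines a holomorphic map $b:\mathbb D\to\mathbb D$ with $b(0)=\rho$. Fatou's lemma gives
$$L_\infty\ge\frac{1-r}r\int_{\mathbb T}\frac{|b|^2}{(1-|b|^2)\,|1-z|^2}.\tag{17}$$
Equality holds if $b$ maps a neighborhood of $\overline{\mathbb D}$ holomorphically into $\mathbb D$ and $b(1)=0$.

**(ii) The candidate and its rate.** Let $b^*=\rho(1-z)/\Gamma$. Substituting it in (16) gives (5). Put $\varrho=\beta_{\pi/2}^{-1/2}=e^{\operatorname{arcsinh}(s/2)}$. For $z=\varrho e^{i\vartheta}$ and $0<\beta<\beta_{\pi/2}$,
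$$\frac{|1-z|^2}{|1-\beta z|^2}=\frac1\beta\cdot\frac{\varrho+\varrho^{-1}-2\cos\vartheta}{\beta\varrho+(\beta\varrho)^{-1}-2\cos\vartheta}<\frac1\beta .$$
Since $\mathbb E_\omega\log\beta_\omega=\log r$, it follows that $|b^*|<1$ on $\varrho\overline{\mathbb D}$. The only zero of $b^*$ there is $1$. Once $b^*$ is shown to be optimal, this makes $\varrho$ admissible.

**(iii) Optimality.** On $\mathbb T$, write $x=|1-z|$. We have $|1-\beta z|^2=(1-\beta)^2+\beta x^2$ and $(1-\beta_\omega)^2/\beta_\omega=s^2/\sin^2\omega$. Hence
$$G^*:=-\log|b^*|=\frac12\mathbb E_\omega\log\Big(1+\frac{s^2}{x^2\sin^2\omega}\Big)=\operatorname{arcsinh}\frac sx .$$
For any other method put $G=-\log|b|$. Jensen's inequality gives $\int_{\mathbb T}G\le\log(1/\rho)=\int_{\mathbb T}G^*$.

The integrand in (17) is $\phi(G)/x^2$, where $\phi(G)=1/(e^{2G}-1)$ is convex and $\phi'(G)=-1/(2\sinh^2G)$. Thus
$$\frac{\phi(G)}{x^2}\ge\frac{\phi(G^*)}{x^2}-\frac{G-G^*}{2s^2}.$$
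Integrating shows that $b^*$ is optimal. This proves (5).

**(iv) The optimal value.** Equality in (17) and the definition of $s$ give
$$L_\infty(\theta^*)=\frac{1-r}{2rs}\int_{\mathbb T}\frac1{s+\sqrt{s^2+x^2}},\qquad\log\frac1\rho=\int_{\mathbb T}\operatorname{arcsinh}\frac sx .$$
As $r\to1$ we have $s\to0$. The two integrals are then asymptotic to $\pi^{-1}\log(1/s)$ and $\pi^{-1}s\log(1/s)$. Also $\log(1/\rho)\sim(1-r)/2\sim2/\sqrt\kappa$. Hence
$$s\sim\frac{4\pi}{\sqrt\kappa\log\kappa},\qquad L_\infty(\theta^*)\sim\frac{\log^2(1/s)}{\pi^2}\sim\frac{\log^2\kappa}{4\pi^2}.$$

**(v) Infinite memory.** Suppose $\theta^*$ is rational. By (16), so is $A=(b^*+1/b^*)/2$. On $\mathbb T$, the function $\cosh2G^*$ equals $K(z)=1-2s^2z/(1-z)^2$, and $\overline{A(z)}=A(1/z)$. The addition formula for $\cosh$ gives
$$\big(A(z)K(z)-A(1/z)\big)^2=\big(A(z)^2-1\big)\big(K(z)^2-1\big).$$
This holds on $\mathbb T$, hence as an identity of rational functions. Since $A(0)>1$, the right side has a simple zero at $0$. A square cannot have one.

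**(vi) Methods with $m$ buffers.** Consider such a method with finite loss. View $Y=(1-b)/(1+b)$ as a function of $p=(1-z)/(1+z)$. It has positive real part on the right half-plane, is real on the positive axis, and has $Y(1)=\delta:=\kappa^{-1/2}$. Harnack's inequality gives $Y(p)\le\delta/p$ for $0<p\le1$. Since $1-r\ge\delta$, (17) implies
$$L_\infty\ge\frac\delta{16\pi}\int_{\mathbb R}\frac{|1-Y(iy)|^2}{y^2\operatorname{Re}Y(iy)}\,dy.\tag{18}$$

Put $B=\delta^{-1/(8m+12)}$. As $L_\infty\ge1$, we may assume that $B$ is large in terms of $m$. By (16), $Y^2$ is a real rational function of degree at most $m+1$, so it has at most $2m+2$ zeros and poles. Divide $\delta<|p|<1$ into $2m+3$ annuli of ratio $B^4$. One of them contains no zero or pole. Write it as $\sigma/B<|p|<\sigma B^3$, so that $\sigma\ge\delta B$.

Factoring $Y^2$ gives $A>0$ and an integer $j$ with $|j|\le m+1$ such that
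$$Y(p)=Ap^{j/2}\big(1+O_m(1/B)\big)\qquad(\sigma\le|p|\le\sigma B^2,\ \operatorname{Re}p\ge0).$$
Positivity of $\operatorname{Re}Y$ forces $j\ge-2$. The Harnack bound at $p=\sigma B^2$ gives $A\sigma^{j/2}\le2\delta B^{-2-j}/\sigma$. For $\sigma\le y\le2\sigma$ it follows that
$$|Y(iy)|\le\frac12,\qquad\operatorname{Re}Y(iy)\le\frac{C_m\delta}{\sigma B}.$$
For $j\ge-1$, the second inequality follows from the bound on the modulus. For $j=-2$, it holds because the leading term is purely imaginary. Restricting (18) to $[\sigma,2\sigma]$ yields $L_\infty\ge c_mB=c_m\kappa^{1/(16m+24)}$. ∎
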